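# A square-root law for influence power in repeated viral marketing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A marketer advertises at regular intervals to the agents of a strongly connected consensus network. Morărescu, Varma, Buşoniu and Lasaulce showed that a single campaign is best spent by water-filling on the product of an agent's centrality and its distance to the desired opinion. We ask which power $\alpha$ of the centrality should be used when campaigns recur before consensus is restored. On reciprocal (reversible) networks, the answer is $\alpha=1/2$. For every spacing of the campaigns, this rule achieves at least a fraction $1-\bar u$ of the best decay rate of the cost, where $\bar u$ is the saturation level of the control. In the limit of short campaigns with equal budgets, it is exactly optimal. In the same limit, the worst-case efficiency of an exponent $\alpha\in(0,1]$ over reciprocal networks is exactly $4\alpha(1-\alpha)$. For $\alpha=1$ we also find the exact worst case for every ratio $\rho$ between the largest and smallest centralities. It is asymptotic to $4\log\log\rho/\log\rho$. Without reciprocity, the worst case is $1/\rho$ for every $\alpha\in(0,1]$.

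**Keywords:** Social networks, hybrid systems, water-filling, positive switched systems.

## 1. Introduction

Advertising on a social network acts both directly and through the conversations that follow it. Morărescu, Varma, Buşoniu and Lasaulce [1] model this by a consensus dynamics interrupted by budgeted campaigns. They rank agent $i$ by its *influence power* $v_i|d-x_i|$, where $v_i$ is its centrality, $x_i$ its opinion and $d$ the desired opinion. They prove that water-filling in this order is optimal for one campaign, and for campaigns so far apart that consensus is restored between them. For short campaigns, meaning short intervals between successive actions, their algorithm keeps this order and searches over the time allocation of the budget.

Such a ranking is attractive because it uses only centralities and current opinions. Other approaches use the full interaction matrix. This is the case for optimal advertising with additive inputs [2], and for the optimal search for a Markovian target [3], where myopic plans are known not to be optimal in general. For positive systems with diagonal controls, convexity results allow optimal controls to be computed [4, 5, 6], and for large budgets the best constant control follows from matrix balancing [7, 8]. For general positive switched systems, the best decay rate can be bracketed numerically [9, 10]. We are not aware of a result that determines how much of this rate a centrality-based ranking retains.

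We study the rankings $v_i^\alpha|d-x_i|$. The *efficiency* of a ranking is its decay rate divided by the best rate with the same budget per campaign, in the short-campaign limit. Let $\rho=v_{\max}/v_{\min}$. Our results, for strongly connected networks, are the following.

- On reciprocal networks, the exponent $1/2$ has efficiency one. It also has a guarantee for every spacing and horizon, against strategies that know the network and optimize over both space and time.
- The worst-case efficiency of $\alpha\in(0,1]$ over reciprocal networks is exactly $4\alpha(1-\alpha)$.
- For the ranking of [1], the worst case over reciprocal networks with a given $\rho$ is exactly
$$
E(\rho)=\begin{cases}\dfrac{1+\rho^{-1/2}}{2}, & 1\le\rho\le4,\\[2mm] \dfrac{4(m-1)}{m^2}, & \rho=4(m/4)^m,\ m\ge4.\end{cases}\tag{1}
$$
For small saturation levels, the loss remains unbounded even if the time allocation is optimized.
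- Without reciprocity, the worst case is $1/\rho$ for every $\alpha\in(0,1]$.

Several ingredients are classical. The square-root rule is an instance of switching by steepest descent of a quadratic Lyapunov function [11]. The underlying static principle, that an optimal potential is supported where its eigenfunction is largest, is known in eigenvalue optimization [12]. Our benchmark adapts the Donsker–Varadhan argument [13] to impulses, and our guarantees use the Stroock–Varopoulos inequality [14, 15]. The contribution is the guarantee for the hybrid model and the exact worst cases, together with networks that approach them.

Section 2 describes the model and Section 3 collects two lemmas. Section 4 bounds the performance of arbitrary strategies. Section 5 contains the main results. Section 6 treats optimized time allocations and gives an example.

## 2. Problem statement

We use the model of [1]. There are $N\ge2$ agents with opinions $x_i\in[0,1]$, and the desired opinion is $d\in\{0,1\}$. Agent $i$ gives weight $a_{ij}\ge0$ to agent $j\neq i$, and the Laplacian is defined by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. Campaigns take place at times $t_k=k\delta$, $k\ge1$. The gaps $y_i=|d-x_i|$ obey
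$$
\dot y=-Ly\ \text{ between campaigns},\qquad y_i(t_k)=\big(1-u_i(t_k)\big)\,y_i(t_k^-),
$$
where $0\le u_i(t_k)\le\bar u<1$. The following assumption holds throughout.

**Assumption 1.** The graph is strongly connected and all initial gaps are positive.

Let $y_-$ and $y_+$ be the smallest and largest initial gaps. The centrality vector $v>0$ satisfies $v^\top L=0$ and $v^\top\mathbf 1=1$. If advertising stops after $M$ campaigns, the cost is
$$
J_M=\sum_i\lim_{t\to\infty}|x_i(t)-d|=N\,v^\top y(t_M).
$$
The total budget is $\beta t_M$, where $\beta>0$ is the spending rate. We write $J_M^*$ for the minimum of $J_M$ over all space-time allocations of this budget. When the budget is split equally among campaigns, each action belongs to
$$
\mathcal U=\{u\in[0,\bar u]^N:\ \mathbf 1^\top u\le\beta\delta\}.
$$

**Definition 1.** The network is *reciprocal* if $v_ia_{ij}=v_ja_{ji}$ for all $i,j$.

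For example, a network is reciprocal when each agent moves toward the weighted average of its neighbors in an undirected graph. Centrality is then proportional to weighted degree.

**Definition 2.** Given positive weights $\omega_i$, the *index rule* sorts the agents at each campaign by decreasing $\omega_iy_i(t_k^-)$, with arbitrary ties. In this order, it gives each agent as much as possible subject to $u(t_k)\in\mathcal U$. The *$\alpha$-rule*, for $\alpha>0$, uses $\omega_i=v_i^\alpha$.

**Definition 3.** Fix $L$, $\beta$ and $\bar u$. A strategy defined for all small $\delta$ has *short-campaign rate* $r$ if the lower and upper limits of $-t_M^{-1}\log J_M$ as $M\to\infty$ both tend to $r$ as $\delta\to0$.

The ranking of [1] is the $1$-rule. Uniform broadcasting has short-campaign rate $\beta/N$.

## 3. Preliminaries

For $w\in\mathbb R^N$, let $\lambda(w)$ be the eigenvalue of $L+\operatorname{diag}(w)$ with the smallest real part. By the Perron–Frobenius theorem, it is real and simple, and it has positive right and left eigenvectors $f$ and $\ell$. No other eigenvalue has a positive eigenvector. Normalize $\ell^\top f=1$ and set $\mu_i=\ell_if_i$. First-order perturbation of a simple eigenvalue gives $\nabla\lambda(w)=\mu$. Define
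$$
\lambda^*=\max\{\lambda(w):w\ge0,\ \mathbf 1^\top w\le\beta\},\qquad \lambda^*_\delta=\max\{\lambda(w):\delta w\in\mathcal U\}.
$$
These two numbers are positive, and they coincide when $\beta\delta\le\bar u$.

If $y_i=f_ie^{z_i}$ and $\tilde a_{ij}=a_{ij}f_j/f_i$, a direct computation gives
$$
-\frac{(Ly)_i}{y_i}=w_i-\lambda(w)+\sum_j\tilde a_{ij}\big(e^{z_j-z_i}-1\big).\tag{2}
$$

**Lemma 1.** *(a) If $\phi>0$ and $(L+\operatorname{diag}(w))\phi\ge\Lambda\phi$, then $\lambda(w)\ge\Lambda$.*

*(b) For all $y>0$, we have $\sum_i\mu_i(Ly)_i/y_i\le\lambda(w)-\mu^\top w$. In particular, $\lambda(w)\ge\mu^\top w$.*

*(c) $\lambda(w)\le v^\top w$.*

**Proof:** For (a), multiply by $\ell^\top$.

For (b), the Laplacian of the weights $\tilde a_{ij}$ is
$$
\tilde L=\operatorname{diag}(f)^{-1}\big(L+\operatorname{diag}(w)-\lambda(w)I\big)\operatorname{diag}(f),
$$
so $\mu^\top\tilde L=0$. Since $e^s-1\ge s$, the $\mu$-average of the last term in (2) is at least $-\mu^\top\tilde Lz=0$. The particular case is $y=\mathbf 1$.

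For (c), apply (b) at $w=0$, where $\mu=v$. This gives $\sum_iv_i(Ly)_i/y_i\le0$ for all $y>0$. Now take for $y$ the positive eigenvector of $L+\operatorname{diag}(w)$. ∎

Write $\langle\phi,\psi\rangle=\sum_iv_i\phi_i\psi_i$ and $\|\phi\|^2=\langle\phi,\phi\rangle$. Scalar functions act on vectors entrywise.

**Lemma 2.** *On a reciprocal network, $L$ is self-adjoint and positive semidefinite for this inner product, and every vector $\phi$ satisfies*
$$
\lambda^*\|\phi\|^2\le\langle\phi,L\phi\rangle+\beta\max_iv_i\phi_i^2.\tag{3}
$$
*If $\varphi$ is $C^1$ on an interval containing the entries of $f$, and $\Psi'=(\varphi')^2$, then*
$$
\langle\varphi(f),L\varphi(f)\rangle\le\langle\Psi(f),Lf\rangle.\tag{4}
$$

**Proof:** Reciprocity gives
$$
\langle\phi,L\psi\rangle=\tfrac12\sum_{i,j}v_ia_{ij}(\phi_i-\phi_j)(\psi_i-\psi_j),
$$
which proves the first assertion. Inequality (3) follows from the Rayleigh principle at a maximizer of $\lambda(w)$. By Cauchy–Schwarz, $(\varphi(s)-\varphi(t))^2\le(s-t)(\Psi(s)-\Psi(t))$. Summing over pairs of agents gives (4), which is the Stroock–Varopoulos inequality. ∎

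## 4. Performance analysis of the best strategy

We first bound what any strategy can achieve. Let $\kappa(h)=-\log(1-h)/h$. This function is increasing on $(0,1)$ and tends to $1$ at $0$.

**Proposition 4.1.** *If a strategy spends at most $\beta t_M$ in total and all its actions satisfy $u_i(t_k)\le h$, where $0<h\le\bar u$, then*
$$
J_M\ge Nv_{\min}\,y_-\exp\big(-\kappa(h)\lambda^*_\delta t_M\big).\tag{5}
$$
*Among strategies with all actions in $\mathcal U$, the largest short-campaign rate is $\lambda^*$.*

**Proof:** Let $w$ attain $\lambda^*_\delta$, with associated vectors $f$ and $\mu$. First-order optimality gives $\mu^\top u\le\delta\mu^\top w$ for every $u\in\mathcal U$. The average of the $M$ actions belongs to $\mathcal U$, so
$$
\sum_k\mu^\top u(t_k)\le t_M\,\mu^\top w.
$$
Consider $H=\sum_i\mu_i\log y_i$. The campaigns decrease $H$ by at most $\kappa(h)t_M\mu^\top w$ in total. By Lemma 1(b), the continuous dynamics decreases it by at most $t_M(\lambda^*_\delta-\mu^\top w)$, a nonnegative number. The total decrease is therefore at most $\kappa(h)\lambda_\delta^*t_M$. Since $H(0)\ge\log y_-$ and $v^\top y\ge v_{\min}e^H$, we obtain (5).

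For small $\delta$ and actions in $\mathcal U$, we may take $h=\beta\delta$, so no short-campaign rate exceeds $\lambda^*$. The constant action $\delta w$ attains this rate, because the nonnegative matrix $(I-\delta\operatorname{diag}(w))e^{-\delta L}$ maps $f$ to $(1-\delta\lambda^*)f+O(\delta^2)$. ∎

## 5. Choice of the influence power

### 5.1. The square-root rule

The first result involves no limit.

**Proposition 5.1.** *Let the network be reciprocal, and let $h=\min\{\bar u,\beta\delta\}$. For all $\delta$, $\beta$, $\bar u$ and $M$, the cost $J_M^{\rm sq}$ of the $\frac12$-rule satisfies*
$$
J_M^{\rm sq}\le Ny_+\exp\big(-(1-h/2)\lambda^*_\delta t_M\big).\tag{6}
$$
*Consequently its short-campaign rate is $\lambda^*$, and*
$$
\frac{J_M^{\rm sq}}{Ny_+}\le\left(\frac{J_M^*}{Nv_{\min}y_-}\right)^{1-\bar u}.\tag{7}
$$

**Proof:** Let $w$ attain $\lambda_\delta^*$, and put $W=\operatorname{diag}(w)$ and $c=2-h$. Fix a campaign and let $\xi=y(t_k^-)=e^{-\delta L}y(t_{k-1})$, with $t_0=0$.

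The action $u$ of the $\frac12$-rule maximizes $\sum_iu_iv_i\xi_i^2$ over $\mathcal U$. Since $(1-u_i)^2\le1-cu_i$ and $\delta w\in\mathcal U$,
$$
\|y(t_k)\|^2\le\langle\xi,(I-c\delta W)\xi\rangle.
$$
In the order of self-adjoint operators, $L+W\succeq\lambda^*_\delta I$ and $L\succeq0$. Together with $1+s\le e^s$, this gives
$$
I-c\delta W\preceq I+2\delta L-c\delta\lambda_\delta^*I\preceq e^{-c\delta\lambda^*_\delta}e^{2\delta L}.
$$
Hence $\|y(t_k)\|^2\le e^{-c\delta\lambda^*_\delta}\|y(t_{k-1})\|^2$. Now (6) follows from $v^\top y\le\|y\|$ and $\|y(0)\|\le y_+$.

The short-campaign rate follows from (6) and Proposition 4.1. For (7), use (5) with $h=\bar u$, together with
$$
(1-\bar u)\kappa(\bar u)=1-\sum_{n\ge1}\frac{\bar u^n}{n(n+1)}\le1-\frac{\bar u}2.\qquad∎
$$

With the value $\bar u=0.2$ used in [1], the rule thus retains at least $80\%$ of the optimal decay rate on every reciprocal network. When opinions are at consensus it sorts by centrality alone, as does the long-campaign optimum of [1].

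### 5.2. Steady regimes for short campaigns

To compare exponents, we need the exact rate of an arbitrary index rule. Reciprocity is not required for this step.

**Definition 4.** A *steady regime* of the index rule with weights $\omega$ is a triple $(f,w,\lambda)$ with $f>0$, $w\ge0$ and $\mathbf 1^\top w=\beta$, such that
$$
(L+\operatorname{diag}(w))f=\lambda f,\qquad w_i>0\ \Longrightarrow\ \omega_if_i=\max_j\omega_jf_j.
$$

**Proposition 5.2.** *Every index rule has a steady regime. For any steady regime $(f,w,\lambda)$, the short-campaign rate of the rule is $\lambda$, whatever the initial gaps and the tie-breaking.*

**Proof:** The normalized positive eigenvector $f(w)$ is continuous in $w$. To each $w$ in the simplex $\{w\ge0,\ \mathbf 1^\top w=\beta\}$, assign the face consisting of the vectors supported on the maximizers of $\omega_if_i(w)$. This correspondence has nonempty convex values and a closed graph. Kakutani's fixed point theorem gives a steady regime.

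Now fix a steady regime, and let $\delta\le1$ satisfy $\beta\delta\le\min\{\bar u,1/2\}$. Campaign $k$ then gives its whole budget to one agent $i_k$. All constants below are independent of $\delta$ and $k$.

Each campaign multiplies each gap by a factor in $[e^{-2\beta\delta},1]$. Hence
$$
e^{-4\beta}e^{-L}y(t-1)\le y(t)\le e^{-L}y(t-1)\qquad(t\ge1),
$$
and $e^{-4\beta}y_-\le y_i(t)\le y_+$ for $t\le1$. Since $e^{-L}$ has positive entries, all ratios $y_i(t)/y_j(t)$ are uniformly bounded.

Let $z_i=\log(y_i(t_k^-)/f_i)$, and let $z'$ be the same vector at $t_{k+1}^-$. By (2),
$$
z_i'-z_i=\delta\Big[w_i-\lambda-\beta\mathbf 1_{\{i=i_k\}}+\sum_j\tilde a_{ij}(e^{z_j-z_i}-1)\Big]+O(\delta^2).
$$
If $w_j>0$, then $j$ maximizes $\omega_if_i$, while $i_k$ maximizes $\omega_if_ie^{z_i}$. Therefore $z_{i_k}\ge z_j$ whenever $w_j>0$.

For $0<|\eta|\le1$, define
$$
\Phi_\eta(z)=\eta\log\sum_ie^{z_i/\eta}.
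$$
Its gradient is the probability vector $\pi$ with $\pi_i\propto e^{z_i/\eta}$, and its Hessian has norm at most $1/|\eta|$. Taylor's formula gives
$$
\Phi_\eta(z')-\Phi_\eta(z)=\delta\Big[-\lambda+\sum_jw_j(\pi_j-\pi_{i_k})+\sum_{i,j}\tilde a_{ij}\pi_i(e^{z_j-z_i}-1)\Big]+O\Big(\frac{\delta^2}{|\eta|}\Big).
$$

Suppose $\eta>0$. The first sum is nonpositive. A positive term of the second sum has $s=z_j-z_i>0$ and $\pi_i\le e^{-s/\eta}$. Since $s$ is bounded, that term is $O(se^{-s/\eta})=O(\eta)$.

Suppose $\eta<0$. The first sum is nonnegative. A negative term of the second sum has $s=z_i-z_j>0$, and
$$
\pi_i(e^{z_j-z_i}-1)\ge-se^{-s/|\eta|}\ge-|\eta|.\tag{8}
$$

Take $\eta=\pm\sqrt\delta$. At each step, the increment of $\Phi_{\sqrt\delta}$ is at most $-\lambda\delta+O(\delta^{3/2})$, and that of $\Phi_{-\sqrt\delta}$ is at least $-\lambda\delta-O(\delta^{3/2})$. Both functions differ from $\log J_k$ by a bounded amount. The lower and upper limits of $-t_M^{-1}\log J_M$ are therefore $\lambda+O(\sqrt\delta)$. ∎

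We write $\lambda_\alpha$ for the rate of the $\alpha$-rule. Its *efficiency* is $\lambda_\alpha/\lambda^*\le1$.

Put $q=1/\alpha$ and scale a steady regime so that $\max_iv_if_i^q=1$. Every agent with $w_i>0$ attains this maximum. Taking the inner product of the eigenvalue equation with $f^{q-1}$ gives
$$
\lambda_\alpha\sum_iv_if_i^q=\langle f^{q-1},Lf\rangle+\beta.\tag{9}
$$
The $\alpha$-rules and relations (3), (4) and (9) do not depend on the normalization of $v$, so we rescale $v$ when convenient.

**Remark 1.** On a given reciprocal network, the weights $\omega\propto\sqrt v$ are the only ones with rate $\lambda^*$ for every $\beta$. Indeed, for large $\beta$ the vector $f=1/\omega$ gives a steady regime, with $w_i=\lambda-(Lf)_i/f_i$ and
$$
N\lambda=\beta+\sum_{i,j}a_{ij}(1-\omega_i/\omega_j).
$$
On each edge, $a_{ij}\omega_i/\omega_j+a_{ji}\omega_j/\omega_i\ge2\sqrt{a_{ij}a_{ji}}$, with equality exactly when $\omega_i^2/v_i=\omega_j^2/v_j$. This is the balancing condition of [7, 8].

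### 5.3. Worst-case efficiency of each exponent

The unfavorable networks consist of a hub followed by layers of decreasing centrality. Write $s_+=\max\{s,0\}$.

**Lemma 3.** *Let $\alpha>0$, $q=1/\alpha$, $\gamma>0$, $m=1+1/\gamma$ and $Y>m$. Set*
$$
R=\frac{(1+\gamma)^2}{4\gamma},\qquad \nu=\Big(\frac mY\Big)^{\gamma}Y^{q-1},\qquad \Gamma=\gamma+\nu\,\frac{(1-\gamma^2)_+}{4\gamma}.
$$
*For every $b>\max\{1,\Gamma\}$ and $\varepsilon>0$, there are a reciprocal network with $\rho=Y^q$ and a spending rate $\beta$ such that*
$$
\lambda_\alpha\le1+\frac{b-1}{\nu}+\varepsilon,\qquad\lambda^*\ge R-\varepsilon.
$$
*Moreover, $f=v^{-\alpha}$ gives a steady regime of the $\alpha$-rule and satisfies $Lf\le f$.*

**Proof:** *The network.* Take an integer $K\ge2$ and a number $T>0$. Put $\tau=(Y/m)^{1/(K-1)}$, $f_0=1$ and $G_{K+1}=0$. For $1\le k\le K$, put
$$
f_k=m\tau^{k-1},\qquad G_k=\tau^{-\gamma(k-1)},\qquad n_k=(G_k-G_{k+1})f_k^{q-1}.
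$$
Then $f_K=Y$ and $n_K=\nu$.

Layer $0$ has $N_0=1$ agent, and layer $k\ge1$ has $N_k=\lceil Tn_k\rceil$ agents. Agents in layer $k$ have $v_i=f_k^{-q}$. Join every agent of layer $k-1$ to every agent of layer $k$ with symmetric weight
$$
c_{ij}=\frac{TG_k}{(f_k-f_{k-1})N_{k-1}N_k},
$$
and set $a_{ij}=c_{ij}/v_i$. This network is reciprocal, its centrality is proportional to $v$, and $\rho=Y^q$.

Let $\theta_k=Tn_k/N_k$, so that $\theta_k\le1$ and $\theta_k\to1$ as $T\to\infty$. For a vector $\phi$ that is constant on layers, let $s_k=(\phi_k-\phi_{k-1})/(f_k-f_{k-1})$ and $s_{K+1}=0$. Then
$$
(L\phi)_0=-Ts_1,\qquad (L\phi)_k=\theta_kf_k\,\frac{G_ks_k-G_{k+1}s_{k+1}}{G_k-G_{k+1}}\quad(k\ge1).\tag{10}
$$
We take $\beta=bT$.

*The rate of the rule.* By (10), $(Lf)_0=-T$ and $(Lf)_k=\theta_kf_k$, so $Lf\le f$. Let $n=\sum_kn_k\ge\nu$ and define
$$
\lambda=\frac{T(b-1+n)}N,\qquad w_i=\lambda-\frac{(Lf)_i}{f_i}.
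$$
Then $\mathbf 1^\top w=\beta$. As $T\to\infty$, we have $\lambda\to1+(b-1)/n>1$, so $w\ge0$ for large $T$. All agents have the same index $v_i^\alpha f_i=1$. Hence $(f,w,\lambda)$ is a steady regime, and the bound on $\lambda_\alpha$ holds for large $T$.

*A better allocation.* Let $p=(1+\gamma)/2$ and define
$$
p_\tau=\frac{1-\tau^{-p}}{1-\tau^{-1}},\qquad R_\tau=p_\tau\frac{1-\tau^{-p}}{1-\tau^{-\gamma}},\qquad D_\tau=m-p_\tau(m-1).
$$
As $K\to\infty$, these tend to $p$, $p^2/\gamma=R$ and $m/2$, respectively. Take $K$ large enough that $D_\tau>0$.

Set $\phi_0=m^{p-1}D_\tau$ and $\phi_k=f_k^p$ for $k\ge1$. Then $s_k=p_\tau f_k^{p-1}$ for $1\le k\le K$. Since $p-1-\gamma=-p$, equation (10) gives
$$
\frac{(L\phi)_k}{\phi_k}=\begin{cases}-Tp_\tau/D_\tau,&k=0,\\ \theta_kR_\tau,&1\le k<K,\\ \theta_Kp_\tau,&k=K.\end{cases}
$$
Let $w'_i=(R_\tau-(L\phi)_i/\phi_i)_+$. By Lemma 1(a), $\lambda(w')\ge R_\tau$. Furthermore,
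$$
\lim_{T\to\infty}\frac{\mathbf 1^\top w'}T=\frac{p_\tau}{D_\tau}+\nu(R_\tau-p_\tau)_+.
$$
As $K\to\infty$, the right side tends to $2p/m+\nu(R-p)_+=\Gamma<b$. Choosing first $K$ and then $T$ large, we obtain $\mathbf 1^\top w'\le\beta$ and $\lambda^*\ge R_\tau\ge R-\varepsilon$. ∎

**Proposition 5.3.** *For every $\alpha>0$, the infimum of $\lambda_\alpha/\lambda^*$ over all reciprocal networks and all $\beta>0$ is*
$$
\max\{4\alpha(1-\alpha),\,0\}.
$$

**Proof:** *Guarantee.* Rates are nonnegative, so assume $\alpha<1$. Put $\sigma=4\alpha(1-\alpha)=4(q-1)/q^2\le1$. Take $f$ as in (9), and let $\phi=f^{q/2}$. Inequality (4), with $\varphi(s)=s^{q/2}$ and $\Psi(s)=s^{q-1}/\sigma$, gives $\langle f^{q-1},Lf\rangle\ge\sigma\langle\phi,L\phi\rangle$. Since $\max_iv_i\phi_i^2=1$, relations (9) and (3) yield
$$
\lambda_\alpha\|\phi\|^2\ge\sigma\big(\langle\phi,L\phi\rangle+\beta\big)\ge\sigma\lambda^*\|\phi\|^2.
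$$

*Sharpness.* There is nothing to prove for $q=2$. In the other cases we apply Lemma 3.

If $q<2$, choose $\gamma$ with $(q-1)_+<\gamma<1$. Then $\nu\to0$ as $Y\to\infty$, so we can fix $Y$ with $\Gamma<1$. Letting $b\downarrow1$ and $\varepsilon\downarrow0$ shows that the infimum is at most $4\gamma/(1+\gamma)^2$. Now let $\gamma\downarrow(q-1)_+$.

If $q>2$, choose $1<\gamma<q-1$. Then $\Gamma=\gamma$, and $\nu\to\infty$ as $Y\to\infty$. With $b=\gamma+1$, letting $Y\to\infty$ and $\varepsilon\downarrow0$ again bounds the infimum by $4\gamma/(1+\gamma)^2$. Now let $\gamma\uparrow q-1$. ∎

Every exponent strictly between $0$ and $1$ therefore retains a fixed fraction of the optimal rate on all reciprocal networks. The exponent that is optimal for a single campaign lies exactly where this guarantee vanishes.

### 5.4. Exact efficiency of the per-campaign optimal rule

The next result determines how fast the efficiency of the $1$-rule deteriorates as centralities become unequal.

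**Proposition 5.4.** *For every $\rho\ge1$, the infimum of $\lambda_1/\lambda^*$ over all reciprocal networks with $v_{\max}/v_{\min}=\rho$ and all $\beta>0$ is the number $E(\rho)$ in (1). As $\rho\to\infty$,*
$$
E(\rho)\sim\frac{4\log\log\rho}{\log\rho}.
$$

**Proof:** *Reduction to one variable.* Scale $v$ so that $v_{\max}=1$, and take a steady regime with $\max_iv_if_i=1$. Equation (9) becomes
$$
\lambda_1\sum_iv_if_i=\beta.\tag{11}
$$
Clearly $f_i\le\rho$ for all $i$. At an agent where $f$ is smallest, $(Lf)_i\le0$, so $w_i\ge\lambda_1>0$ and $f_i=1/v_i\ge1$. Hence all entries of $f$ lie in $[1,\rho]$.

Let $R=1/E(\rho)$. Suppose that a positive $C^1$ function $\varphi$, with $\Psi(s)=\int_1^s(\varphi')^2$, satisfies
$$
\varphi(s)^2\le s,\qquad s\,(1+\Psi(s))\le R\,\varphi(s)^2\qquad(1\le s\le\rho).\tag{12}
$$
The first condition gives $v_i\varphi(f_i)^2\le1$. By (3), (4) and (11),
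$$
\begin{aligned}
\lambda^*\|\varphi(f)\|^2&\le\sum_iv_i(\lambda_1-w_i)f_i\Psi(f_i)+\beta\\
&\le\lambda_1\sum_iv_if_i\big(1+\Psi(f_i)\big)\le R\lambda_1\|\varphi(f)\|^2.
\end{aligned}
$$
Thus (12) implies $\lambda_1/\lambda^*\ge E(\rho)$.

*Choice of $\varphi$.* For the affine function $\varphi(s)=1+\gamma(s-1)$,
$$
\frac{s(1+\Psi(s))}{\varphi(s)^2}=1+\frac{(1-\gamma)^2(s-1)}{(1+\gamma(s-1))^2}.\tag{13}
$$
This is nondecreasing on $[1,1+1/\gamma]$ and equals $(1+\gamma)^2/(4\gamma)$ at the right endpoint.

If $\rho\le4$, use this function with $\gamma=1/(1+\sqrt\rho)$. The convex function $\varphi(s)^2-s$ vanishes at $1$ and at $\rho$, which gives the first condition in (12). Moreover $\rho\le1+1/\gamma$, and at $s=\rho$ the value of (13) is $2\sqrt\rho/(1+\sqrt\rho)=R$. This gives the second condition.

If $\rho>4$, take $m>4$ as in (1), and put $\gamma=1/(m-1)$ and $p=(1+\gamma)/2$. Then $R=p^2/\gamma$ and $(\rho/m)^\gamma=m/4>1$. Define
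$$
\varphi(s)=\begin{cases}1+\gamma(s-1),&1\le s\le m,\\ 2(s/m)^p,&m\le s\le\rho.\end{cases}
$$
This function is $C^1$ because $2p/m=\gamma$.

On $[1,m]$, the first condition in (12) follows from convexity and $\varphi(m)^2=4<m$. The second follows from (13), with equality at $m$.

On $[m,\rho]$, the ratio $\varphi(s)^2/s=(4/m)(s/m)^\gamma$ increases to $1$, which gives the first condition. Also
$$
\big(R\varphi^2/s\big)'=p^2\varphi^2/s^2=\Psi',
$$
so the second condition remains an equality.

*Sharpness.* If $\rho>4$, apply Lemma 3 with $q=1$, $Y=\rho$ and the same $\gamma$. Then $\nu=4/m=4\gamma/(1+\gamma)$, and so $\Gamma=\gamma+(1-\gamma)=1$. Letting $b\downarrow1$ and $\varepsilon\downarrow0$ bounds the infimum by $1/R$.

If $1<\rho\le4$, take a star with $T$ leaves. Give the hub $v_0=1$ and each leaf $v_i=1/\rho$. On each edge put $v_ia_{ij}=v_ja_{ji}=1/(\rho-1)$, and let $\beta=T+1$. The vector $f=1/v$, with all spending at the hub, gives a steady regime with $\lambda_1=1$.

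Let $\phi=\sqrt f$ and $\gamma=1/(1+\sqrt\rho)$. The ratio $(L\phi)_i/\phi_i$ equals $-T\gamma$ at the hub and $1-\gamma$ at each leaf. Set
$$
\Lambda=1+\frac{T}{T+1}(1-2\gamma),\qquad w_i'=\Lambda-\frac{(L\phi)_i}{\phi_i}.
$$
Then $w'\ge0$ and $\mathbf 1^\top w'=\beta$, so $\lambda^*\ge\Lambda$. As $T\to\infty$, $\Lambda\to2-2\gamma=R$. For $\rho=1$, sharpness is trivial.

Finally, $m\log(m/4)=\log(\rho/4)$ gives $m\sim\log\rho/\log\log\rho$, and $E(\rho)\sim4/m$. ∎

For instance, $E(4)=3/4$ and $E(1024)=7/16$. In the networks used to prove sharpness, $v_if_i=1$ for all $i$, so (11) gives $\lambda_1=\beta/N$. On these networks, optimizing each campaign separately yields exactly the rate of broadcasting.

### 5.5. Networks without reciprocity

Without reciprocity, no function of an agent's centrality gives a constant-factor guarantee.

**Proposition 5.5.** *Let $\alpha\in(0,1]$ and $\rho>1$. The infimum of $\lambda_\alpha/\lambda^*$ over all strongly connected networks with $v_{\max}/v_{\min}=\rho$ and all $\beta>0$ is $1/\rho$. The infimum is at most $1/\rho$ for any index rule that gives equal weights to agents of equal centrality.*

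**Proof:** Since $q\ge1$, convexity gives $qf_i^{q-1}(f_i-f_j)\ge f_i^q-f_j^q$. Hence $q\langle f^{q-1},Lf\rangle\ge v^\top Lf^q=0$, and (9) yields $\lambda_\alpha\ge\beta/N$. With $v$ normalized, Lemma 1(c) gives $\lambda^*\le\beta v_{\max}\le\rho\beta/N$. This proves the guarantee.

For the converse, take a directed ring of $n+n^2$ agents. Put $v_i=1$ for $1\le i\le n$ and $v_i=1/\rho$ otherwise. Agent $i$ listens only to agent $i-1$, cyclically, with weight $1/v_i$. Then $v^\top L=0$. The eigenvalue equation reads $f_{i-1}/f_i=1+v_i(w_i-\lambda)$, so
$$
\sum_i\log\big(1+v_i(w_i-\lambda)\big)=0.\tag{14}
$$

Consider a steady regime of the rule, and let $2\le i\le n$. If $w_i=0$, the $i$-th term of (14) is nonpositive because $\lambda\ge0$. If $w_i>0$, then $f_i\ge f_{i-1}$ because $\omega_i=\omega_{i-1}$, and the term is again nonpositive. The first term is at most $\log(1+\beta)$. The last $n^2$ terms sum to at most $(\beta-n^2\lambda)/\rho$. Therefore
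$$
n^2\lambda\le\beta+\rho\log(1+\beta).
$$

Now spend $\beta/n$ on each of the first $n$ agents instead. By (14), the resulting eigenvalue is the root of the decreasing function
$$
F_n(s)=n\log(1+\beta/n-s)+n^2\log(1-s/\rho).
$$
For fixed $c$, we have $F_n(c/n^2)\to\beta-c/\rho$. Hence $\liminf_n n^2\lambda^*\ge\rho\beta$, and
$$
\limsup_{n\to\infty}\frac{\lambda}{\lambda^*}\le\frac1\rho+\frac{\log(1+\beta)}\beta.
$$
Letting $\beta\to\infty$ completes the proof. ∎

## 6. Time allocation and an example

### 6.1. Optimized time allocation

The brute-force algorithm of [1] combines water-filling on $v_iy_i$ with a search over campaign budgets. We show that this search does not remove the loss when the saturation level is small.

Let $\widehat J_M$ be the smallest cost obtained by choosing campaign budgets $\beta_k$ with $\sum_k\beta_k\le\beta t_M$ and water-filling each of them on $v_iy_i(t_k^-)$.

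**Proposition 6.1.** *For every $\rho>4$ and $\varepsilon>0$, there are a reciprocal network with centrality ratio $\rho$, a spending rate $\beta$ and a number $u_0>0$ such that, whenever $\bar u\le u_0$ and $\delta\le\bar u/\beta$,*
$$
\limsup_{M\to\infty}\frac{\log\widehat J_M}{\log J_M^{\rm sq}}\le2E(\rho)+\varepsilon.
$$

**Proof:** Take a layered network from the sharpness part of Proposition 5.4, chosen so that $(1+\lambda_1)/\lambda^*<2E(\rho)+\varepsilon$. The vector $f=1/v$ satisfies $Lf\le f$, and $\lambda_1=\beta/N$.

Put $z_i=\log(v_iy_i)$ and $\Phi=\Phi_{-\sqrt{\bar u}}(z)$, with gradient $\pi$. Inequality (8) needs no bound on the differences $z_i-z_j$. Between campaigns, (2) and (8) therefore give
$$
\dot\Phi\ge-1-\sqrt{\bar u}\sum_{i,j}\tilde a_{ij}.
$$
At a campaign, the actions $u_i$ are ordered like the $z_i$, and the $\pi_i$ are ordered oppositely. Chebyshev's sum inequality gives $\sum_i\pi_iu_i\le\beta_k/N$. Each $z_i$ decreases by at most $\kappa(\bar u)u_i$, and $\sum_iu_i^2\le\bar u\beta_k$. By Taylor's formula, $\Phi$ decreases by at most
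$$
\beta_k\Big(\frac{\kappa(\bar u)}N+\frac{\kappa(\bar u)^2\sqrt{\bar u}}2\Big).
$$
Sum these estimates and use $\Phi\le\min_iz_i$. Uniformly over time allocations, we obtain
$$
-\log\widehat J_M\le\big(1+\lambda_1+O(\sqrt{\bar u})\big)t_M+O(1).
$$
By (6), $-\log J_M^{\rm sq}\ge(1-\bar u/2)\lambda^*t_M-O(1)$. The claim follows for small enough $\bar u$. ∎

When $\delta=\bar u/\beta$, the square-root rule uses only the actions $0$ and $\bar u$. The comparison therefore also holds in the discrete-action setting of [1]. Since $E(\rho)\to0$, the brute-force algorithm does not guarantee any fixed fraction of the optimal decay rate over all instances, even on reciprocal networks.

### 6.2. A star network

A substantial loss already occurs on an ordinary star. Take $n\ge2$ leaves, and let each agent move at unit rate toward the average of its neighbors. Then $\rho=n$. Let $\beta=n$ and $\alpha\in(0,1]$.

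Set $f=1$ at the hub and $f=n^\alpha$ at the leaves, so that all indices are equal. The ratio $(Lf)_i/f_i$ is $1-n^\alpha$ at the hub and $1-n^{-\alpha}$ at each leaf. The spending $w_i=\lambda-(Lf)_i/f_i$ with total $\beta$ is nonnegative, because $\beta\ge n^\alpha-n^{-\alpha}$. This is a steady regime, so
$$
\lambda_\alpha=1+\frac{n-n^\alpha-n^{1-\alpha}}{n+1}.
$$
For $n=100$ we obtain the following values.

| Strategy | Short-campaign rate | Efficiency |
|---|---|---|
| Broadcasting | $100/101$ | $0.552$ |
| $\alpha=1$ | $100/101$ | $0.552$ |
| $\alpha=1/4$ or $3/4$ | $\approx1.646$ | $0.918$ |
| $\alpha=1/2$ | $181/101$ | $1$ |

The efficiency of the $1$-rule on this star is close to the worst case $E(100)\approx0.518$.

## 7. Conclusions

The appropriate measure of influence power depends on whether further campaigns will follow before opinions have settled. For a single campaign, the opinion gap should be weighted by centrality. For many short campaigns with equal budgets on a reciprocal network, it should be weighted by the square root of centrality. This choice attains the optimal decay rate with no other information about the network. In the same regime, an exponent $\alpha\in(0,1]$ guarantees exactly the fraction $4\alpha(1-\alpha)$ of that rate, and formula (1) gives the exact worst-case efficiency of optimizing each campaign separately. On general directed networks, no weighting by a function of centrality guarantees a constant fraction.
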